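# A Tight Conditional Lower Bound for Histogram-Based Learning of Generalized Gamma Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Gamma mixture model (GΓMM) of a synthetic aperture radar (SAR) image is learned from its gray-level histogram by local optimization. This paper determines the worst-case cost of a global guarantee when the number of components and their parameters are unrestricted. Consider histograms with $L$ gray levels and at most $L^3$ pixels. Under the exponential time hypothesis (ETH), time $\exp(\Omega(\log^3L))$ is needed to approximate the optimal Kolmogorov–Smirnov distance within $1/L$, to approximate the maximum binned log-likelihood within one unit, or to find the number of components preferred by AIC or BIC. Conversely, a deterministic algorithm performs all three tasks in time $\exp(O(\log^3L))$. For the likelihood tasks, the algorithm needs an inverse-polynomial floor on the gray-level probabilities, while the lower bound holds with or without this floor.

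**Index Terms**

Generalized Gamma distribution, finite mixture model, histogram, model selection, exponential time hypothesis, quasi-polynomial time.

## I. INTRODUCTION

High-resolution SAR images often have multimodal and heavy-tailed histograms, which makes finite mixtures a natural description of their statistics. Li, Krylov, Fan, Zerubia and Emery [1] proposed mixtures of generalized Gamma distributions (GΓDs) [2] for this purpose. Their estimator reads only the histogram, updates the parameters by conditional maximization, and selects the number of components by pruning. It is inexpensive but local. We ask how inexpensive such an estimator can remain if it must find the best fit or the best number of components.

Guarantees for univariate mixture fitting, developed mainly for Gaussians, are of three kinds. Improper methods are fast but return a piecewise polynomial [3]. Semi-proper methods return a mixture with many more components than requested [4]. Proper methods keep the number $M$ of components, at a cost exponential in $M$. For error $\epsilon$, this cost is $\tilde O(\epsilon^{-(3M-1)})$ in [5]. It is $(M\log(1/\epsilon))^{O(M^4)}+\tilde O(M/\epsilon^2)$ in the work of Li and Schmidt [6], whose method extends to other families and comes within a constant factor of the best fit, plus $\epsilon$. On the negative side, the NP-hardness result of [7] lets the dimension grow, and the univariate lower bound of [8] concerns the sample size needed to recover parameters. None of these results determines the running time of GΓMM fitting.

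We show that, under ETH and with polynomially many pixels, this running time is $L^{\Theta(\log^2L)}$. The result covers the Kolmogorov–Smirnov (KS) distance at accuracy $1/L$, and the binned likelihood with a small floor. It is a worst-case statement in which $M$ may grow with $L$.

The lower bound uses the flexibility that recommends the GΓD in [1]. On a logarithmic axis, one component can have both a sharp edge and an exponential tail. A histogram can reveal every edge, and the total weight of every tail, while concealing which edge belongs to which tail. Pairing them is a packing problem. The histogram can hold on the order of $\log^2L$ distinguishable tails, each with a weight of order $\log L$ bits, which accounts for the cube.

The combinatorial step is in the spirit of the bin packing lower bounds of Jansen *et al.* [9] and their tight form by Bringmann, Dürr and Węgrzycki [10]. We prove the version we need, which has an additional moment constraint. The algorithm borrows from the fast multipole method [11] the idea that distant sources act through a low-dimensional space.

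Section II formulates the problem and states the results. Section III constructs the hard histograms, and Section IV proves the lower bound. Section V gives the matching algorithm. Section VI concludes.

## II. PROBLEM FORMULATION

### A. Generalized Gamma Distribution

For $\nu\ne0$ and $\kappa,\sigma>0$, the GΓD has density

$$p(x)=\frac{|\nu|}{\sigma\Gamma(\kappa)}\Big(\frac x\sigma\Big)^{\kappa\nu-1}e^{-(x/\sigma)^\nu},\qquad x>0. \tag{1}$$

It is the law of $X=\sigma Z_\kappa^{1/\nu}$, where $Z_\kappa$ is a Gamma variable of shape $\kappa$ and unit scale. Put

$$Y_\kappa=\sqrt\kappa\,\log(Z_\kappa/\kappa),\qquad \Lambda(z)=e^z-1-z .$$

For real $z$ we have $\Lambda(z)\ge e^{-1}\min(z^2,|z|)$. Throughout, $\xi$ is an independent standard exponential variable, and $C$ denotes absolute constants.

**Lemma 1:**

1) $Y_\kappa$ has density $C_\kappa\exp\{-\kappa\Lambda(y/\sqrt\kappa)\}$ with $C_\kappa\le1$.
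2) For $\kappa\ge1$, this density and its derivative are bounded in modulus by $Ce^{-|y|/C}$.
3) In distribution,

$$\log X=\log\sigma+\frac{\log(\kappa+1)}\nu+\frac{Y_{\kappa+1}}{\nu\sqrt{\kappa+1}}-\frac{\xi}{\kappa\nu}. \tag{2}$$

*Proof:* A change of variables gives $C_\kappa=\kappa^{\kappa-1/2}e^{-\kappa}/\Gamma(\kappa)$, and Stirling's inequality gives 1). For $\kappa\ge1$, the exponent $B=\kappa\Lambda(y/\sqrt\kappa)$ is at least $e^{-1}\min(y^2,|y|)$. The derivative of the density is at most $(|y|+B)e^{-B}$ in modulus, so 2) follows. Finally, comparing Mellin transforms gives the classical identity in law $Z_\kappa=Z_{\kappa+1}e^{-\xi/\kappa}$, which is 3). ■

### B. Histogram Fitting

A histogram consists of nonnegative integers $h(0),\dots,h(L-1)$ with sum $N$, where $L,N\ge2$. Gray level $r$ represents the cell $[r,r+1)$, except that the last cell is $[L-1,\infty)$. For a GΓMM with parameter set $\Theta$ and weights $\pi_m$, let $q_r(\Theta)$ be the probability of cell $r$. Define

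$$D_{KS}(\Theta)=\max_r\Big|\sum_{r'\le r}\Big(q_{r'}(\Theta)-\frac{h(r')}N\Big)\Big|, \tag{3}$$

$$D_{ML}(\Theta)=\sum_r h(r)\log\frac{h(r)/N}{(1-\beta)q_r(\Theta)+\beta/L}. \tag{4}$$

Here $\beta=N^{-2}$ gives the likelihood with a floor, and $\beta=0$ gives it without one. In both cases $D_{ML}\ge0$, and it differs from the negative binned log-likelihood by a constant. We use cell probabilities because the density-based likelihood in [1, Eq. (12)] can be made arbitrarily large by concentrating one component at an occupied gray level.

Let $D^*_{KS}(M)$ and $D^*_{ML}(M)$ be the infima over all GΓMMs with at most $M$ components. Order selection with penalty $\lambda$ minimizes

$$\mathcal C(M)=D^*_{ML}(M)+\lambda M. \tag{5}$$

AIC corresponds to $\lambda=4$, and BIC to $\lambda=2\log N$.

ETH [12] asserts that, for some $s>0$, 3-SAT on $n$ variables has no deterministic $O(2^{sn})$-time algorithm.

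**Theorem 1:** Assume ETH, and let $\beta\in\{0,N^{-2}\}$. There is $c>0$ such that no deterministic algorithm with running time $O(\exp(c\log^3L))$ performs any one of the following tasks on all histograms with $N\le L^3$:

1) given $M$, approximate $D^*_{KS}(M)$ within $1/L$;
2) given $M$, approximate $D^*_{ML}(M)$ within $N^{1/30}$;
3) return an order minimizing (5) within $1/2$, where $\lambda=\lambda(N)$ is any prescribed penalty with $1\le\lambda\le N^{1/30}$ for large $N$.

**Theorem 2:** Let $\beta=N^{-2}$. For either criterion (3) or (4) and any $M$, a deterministic algorithm finds a GΓMM with at most $M$ components that is optimal within $1/(LN)$, together with the optimal value to that accuracy. Its running time is

$$\exp\big(O(\log L\cdot\log^2(LN))\big).$$

By Carathéodory's theorem, more than $L$ components never improve either criterion. Theorem 2 therefore also solves order selection, and it matches Theorem 1 when $N\le L^3$.

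## III. CONSTRUCTION OF HARD HISTOGRAMS

### A. A Packing Problem With Prescribed Moments

Consider formulas in conjunctive normal form with $n$ literal occurrences, two or three literals per clause, and at most three occurrences per variable. Under ETH, their satisfiability cannot be decided in time $O(2^{s'n})$ for some $s'>0$. This follows from the sparsification lemma [13], the usual splitting of variables [14], and the elimination of unit clauses.

Fix such a formula and put $\ell=\lceil n^{1/3}\rceil$. Divide the variables into groups of at most $\ell$, and do the same with the clauses. Number all the groups $j=1,\dots,k$, where $k\le2\ell^2$. Let $O_j$ be the set of occurrences belonging to group $j$. Then $|O_j|\le3\ell$, and each occurrence belongs to one variable group and one clause group.

Define a family $\mathcal S_j$ of subsets of $O_j$ as follows.

- For a variable group, take the set of false occurrences under each assignment of its variables.
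- For a clause group, take every set consisting of one occurrence from each of its clauses.

The formula is satisfiable exactly when there are pairwise disjoint sets $S_j\in\mathcal S_j$, $1\le j\le k$. Moreover, every $\mathcal S_j$ contains two distinct disjoint members. For a variable group, use complementary assignments. For a clause group, use different occurrences from every clause.

**Lemma 2:** In time $e^{O(\ell)}$ one can construct $M$ items, one for each occurrence and one, called a filler, for each pair $(j,S)$ with $S\in\mathcal S_j$. Item $m$ has a positive integer height $c_m$ and a rational position $s_m\in[0,R]$. There are also positive integers $B_1,\dots,B_k$, and the following hold.

1) $M$, $R$, $c_m$ and $B_j$ are at most $e^{C\ell}$. The positions are at least one apart, and one of them is zero.
2) Each *bundle*, consisting of a set $S\in\mathcal S_j$ and its filler, satisfies $\sum c_m=B_j$ and $\sum c_ms_m=R$.
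3) Every set of items of total height $B_j$ is a bundle of group $j$.

*Proof:* Greedily color the occurrences with colors $\chi(o)\in\{1,\dots,6\ell\}$, distinct within each $O_j$. For an occurrence $o$ in groups $j,j'$, put $P_o(x)=(x+j)^2(x+j')^2$. With $b=1+\sum_oP_o(1)$, give $o$ the height

$$c_o=P_o(b)+b^5\,2^{\chi(o)}.$$

Write $c(S)$ for the total height of $S$. We claim that, for sets of occurrences,

$$S\subseteq O_j,\quad c(S')=c(S)\quad\Longrightarrow\quad S'=S. \tag{6}$$

The five lowest digits in base $b$ show that $\sum_{S'}P_o=\sum_SP_o$. At $x=-j$ the right side vanishes and every term on the left is nonnegative, so $S'\subseteq O_j$. The remaining digits give $\sum_{S'}2^{\chi(o)}=\sum_S2^{\chi(o)}$, which proves (6).

Let $V=1+\sum_oc_o$ and $B_j=2V(k+j)$. Give the filler $(j,S)$ the height $B_j-c(S)$. A set without fillers has height below $V$, and a set with two fillers has height above $4Vk$. A set of height $B_j$ thus consists of one filler $(j',S)$ and a set $S'$ of occurrences. Since $|c(S')-c(S)|<V$, we get $j'=j$ and $c(S')=c(S)$. Now (6) gives 3).

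Place the occurrences at $0,\dots,n-1$. Put $R=2nB_k^2$, and place the filler $(j,S)$ at

$$\frac{R-\sum_{o\in S}c_os_o}{B_j-c(S)}.$$

This gives 2). The filler heights are distinct integers in $[V,B_k]$, and a filler of height $c$ lies in $[R/c-n,R/c]$. The numbers $R/c$ are at least $2n$ and differ by at least $2n$, so the positions are separated as required. The size bounds follow from $b=\ell^{O(1)}$ and $|\mathcal S_j|\le3^\ell$. ■

An *allocation* $A$ maps the items to boxes $0,1,\dots,k$. Choose two disjoint bundles for every group. Let $A_1$ put both bundles of each variable group $j$ in box $j$, and all other items in box $0$. Define $A_2$ likewise using the clause groups. Averaged over $A_1$ and $A_2$, every box $j\ge1$ has total height $B_j$ and first moment $R$.

If the formula is satisfiable, there is also an allocation $A_*$ with exactly one bundle of group $j$ in each box $j\ge1$. Every box then has the same total height and first moment as in the average of $A_1$ and $A_2$. For box $0$, this follows by subtraction. Box $0$ is nonempty in all three allocations.

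### B. From Allocations to Histograms

Let $K$ be a sufficiently large absolute integer, and set

$$\zeta=2^{-K\ell},\qquad \eta=\zeta^{20},\qquad L=\zeta^{-29},\qquad N=\zeta^{-59}. \tag{7}$$

We write $a\preceq b$ if $a\le e^{C\ell}b$ with $C$ independent of $K$, and $O_*(b)$ for a quantity whose modulus is $\preceq b$. Only finitely many such constants occur. We choose $K$ last, so that every positive power of $\zeta$ used below outweighs them.

We work on the axis $u=\log(L/x)$. Put $u_m=\eta s_m$ and $\alpha_j=e^{j/\ell}$, so that $1=\alpha_0\le\alpha_j\le e^{2\ell}$. For an allocation $A$, define

$$\psi_A(u)=\sum_{m=1}^Mc_m\,e^{-\alpha_{A(m)}(u-u_m)}\,\mathbf 1\{u\ge u_m\}. \tag{8}$$

After normalization, this is a weak limit of $M$-component GΓMMs. Indeed, take $\sigma_m=Le^{-u_m}$ and $\kappa_m=\alpha_{A(m)}/\nu$ in (2), and let $\nu\to+\infty$.

For the allocations above,

$$e^{-u}\preceq\psi_A(u)\preceq e^{-u}\qquad(u\ge0), \tag{9}$$

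$$\psi_A(u)=\sum_{u_m\le u}c_m+O_*(\eta)\qquad(u\le(R+1)\eta). \tag{10}$$

The lower bound in (9) comes from the item at position zero when $u\le R\eta$, and from box $0$ when $u\ge R\eta$.

Let $\varphi=(\psi_{A_1}+\psi_{A_2})/2$ and $\Omega=\int\varphi$. Let $F$ be the cumulative distribution function (CDF) of $\varphi/\Omega$, and put $d_m=c_m/\Omega$. Then $1\preceq\Omega\preceq1$ and $1\preceq d_m\preceq1$. By (9), the corresponding cell probabilities satisfy $1/L\preceq p_r\preceq1/L$.

Compute the cumulative sums of $Np_r$ to within $1/2$ and round them to integers. This gives a histogram with total $N$, cumulative errors at most one, and $|h(r)-Np_r|\le2$. The whole construction takes time $e^{O(\ell)}$.

## IV. LOWER BOUND ON THE RUNNING TIME

### A. Satisfiable Formulas Give Accurate Fits

**Lemma 3:** For this histogram, $D^*_{ML}(2M)\preceq\zeta$. If the formula is satisfiable, then also $D^*_{ML}(M)\preceq\zeta$ and $D^*_{KS}(M)\preceq\zeta^{40}$.

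*Proof:* Suppose the formula is satisfiable. For $u\ge R\eta$,

$$\psi_A(u)=\sum_{j=0}^ke^{-\alpha_ju}\sum_{A(m)=j}c_m\big(1+\alpha_j\eta s_m+O_*(\eta^2)\big).$$

The matching heights and first moments give $|\psi_{A_*}-\varphi|\preceq\eta^2e^{-u}$ on this range. On $[0,R\eta]$, the difference is $O_*(\eta)$ by (10).

The two normalizing constants therefore differ by $O_*(\eta^2)$, and the normalized densities are at $L^1$ distance $O_*(\eta^2)$. By (9), their $\chi^2$ divergence is $O_*(\eta^3)$.

Let $q_r$ be the cell probabilities of the normalized $\psi_{A_*}$. They are positive limits of GΓMM cell probabilities, so they can be used to bound the infima. The KS bound follows at once. Since binning does not increase $\chi^2$, and $\chi^2$ dominates the Kullback–Leibler divergence,

$$\sum_rh(r)\log\frac{h(r)}{Nq_r}\le N\sum_r\frac{(h(r)/N-q_r)^2}{q_r}\preceq\frac{L^2}N+N\eta^3=2\zeta .$$

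The floor adds at most $-N\log(1-\beta)\le2/N$.

For an arbitrary formula, apply the last estimate with $q_r=p_r$. These are limits of the cell probabilities of mixtures with $2M$ components. ■

### B. Accurate Fits Give Satisfying Assignments

The converse must exclude every GΓMM, including those with negative powers or extreme parameters.

**Lemma 4:** If a GΓMM with at most $M$ components has $D_{KS}\le\zeta^{28}$, then the formula is satisfiable.

*Proof:* Let $G$ be the CDF of the mixture on the $u$-axis. Every cell has target probability $O_*(1/L)$, so monotonicity gives

$$\|G-F\|_\infty\preceq\zeta^{28}. \tag{11}$$

By (2), component $m$ is the law of

$$U_m=w_m\pm\tau_mY_{\kappa_m+1}+b_m\xi,\qquad \tau_m=\frac1{|\nu_m|\sqrt{\kappa_m+1}},\quad b_m=\frac1{\kappa_m\nu_m},$$

for some real $w_m$. Its density $f_m$ is proportional to $\exp(-u/b_m-\gamma_me^{-\nu_mu})$ for some $\gamma_m>0$, and is thus log-concave.

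*Step 1: Every component has a sharp edge.* Put $\rho=\zeta^{26}$ and

$$g_m(u)=\frac{\pi_m}\rho\int_u^{u+\rho}f_m .$$

Convolution preserves log-concavity, so $g_m$ is log-concave. By (9) and (11), $g_m\preceq1$. By (10) and (11), every item $t$ satisfies

$$\sum_m\big(g_m(u_t)-g_m(u_t-\rho)\big)=d_t+O_*(\zeta^2).$$

Since $M\preceq1$, there are a component $m=m(t)$ and a point $y_t\in[u_t-\rho,u_t]$ with

$$g_m(u_t)\succeq1,\qquad g_m'(y_t)\succeq1/\rho. \tag{12}$$

By concavity, $(\log g_m)'\succeq1/\rho$ everywhere to the left of $y_t$. If $u_{t'}<u_t$, then $y_t-u_{t'}\ge\eta/2$, and hence $g_m(u_{t'})\preceq\rho/\eta=\zeta^6$. Thus $m(t')\ne m(t)$. There are $M$ items and at most $M$ components, so every component satisfies (12) for some $t$.

We claim that $\tau_m\preceq\rho$. We may assume $\tau_m\ge\rho$. By Lemma 1, $U_m$ lies with probability at least $1/2$ in an interval of length $C(\tau_m+|b_m|)$. Since $g_m\preceq1$, this gives $\pi_m\preceq\tau_m+|b_m|$. Differentiating the convolution and using Lemma 1 again,

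$$\|f_m'\|_\infty\le C\min\Big(\frac1{\tau_m^2},\frac1{\tau_m|b_m|}\Big).$$

Consequently $\|g_m'\|_\infty\preceq1/\tau_m$, and (12) proves the claim.

If $\nu_m<0$, then $f_m'\le f_m/|b_m|$, and so $g_m'\le g_m/|b_m|$. In this case (12) also gives $|b_m|\preceq\rho$.

Replace $U_m$ by $w_m+\xi/a_m$, where $a_m=1/b_m$ if $\nu_m>0$ and $a_m=1/\rho$ otherwise. By the exponential tail bounds, the change exceeds $\zeta^{24}$ with probability $O_*(\zeta^{24})$. Since $F'\preceq1$, the CDF $G_1$ of the new mixture satisfies

$$\|G_1-F\|_\infty\preceq\zeta^{24}. \tag{13}$$

*Step 2: The edges have the prescribed heights.* Define

$$\Delta_yH(u)=\frac{H(u+y)-2H(u)+H(u-y)}y .$$

The CDF of $w_m+\xi/a_m$ is zero before $w_m$ and concave after it. Its contribution to $\Delta_yG_1(u)$ is therefore nonpositive unless $|u-w_m|<y$.

For $y=\zeta^{22}$, (10) and (13) give $\Delta_yG_1(u_t)=d_t+O_*(\zeta^2)>0$ for every item $t$. We can thus relabel the components so that $|w_m-u_m|<\zeta^{22}$ for all $m$.

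Now take $y=\eta/4$ and put $\theta_m=1-e^{-a_my}$. By (10) and (13),

$$\Delta_yG_1(w_m)=d_m+O_*(\zeta^2),\qquad \Delta_yG_1(w_m+y)=O_*(\zeta^2). \tag{14}$$

Component $m$ contributes $\pi_m\theta_m/y$ to the first expression and $-\pi_m\theta_m^2/y$ to the second. All other contributions are nonpositive. Hence

$$\pi_m\theta_m/y\ge d_m/2,\qquad \pi_m\theta_m^2/y\preceq\zeta^2,$$

which implies $\theta_m\preceq\zeta^2$.

Another component $t$ contributes at most $\pi_t\theta_t^2/y\preceq\zeta^2$ in modulus to the first expression in (14). Thus $\pi_m\theta_m/y=d_m+O_*(\zeta^2)$. Since $a_my=\theta_m(1+O(\theta_m))$, we conclude that

$$\pi_ma_m=d_m+O_*(\zeta^2). \tag{15}$$

*Step 3: The tails determine a packing.* Move every edge of $G_1$ and of $F$ to zero. The shifts are $O_*(\eta)$, and the weighted component densities are $O_*(1)$. We obtain two mixtures of exponential laws whose CDFs differ by $O_*(\eta)$. The first has rates $a_m$ and weights $\pi_m$. The second has rates $\alpha_j$ and weights $\mu_j$, where $\mu_j=B_j/(\Omega\alpha_j)$ for $j\ge1$.

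By (15), $a_m\succeq1$. Both mixtures therefore have density and mean $O_*(1)$, and their CDFs differ at $u>0$ by $O_*(\min(u,\eta,1/u))$. Integration by parts shows that, for $|v|\le2\pi\ell$, their expectations of $u^{-iv}$ differ by

$$O_*\Big(\int_0^\infty\min(u,\eta,1/u)\,\frac{du}u\Big)=O_*(\eta^{1/2})=O_*(\zeta^{10}).$$

For an exponential law of rate $a$, this expectation is $\Gamma(1-iv)a^{iv}$. Moreover,

$$|\Gamma(1-iv)|^2=\frac{\pi v}{\sinh\pi v}\ge e^{-\pi|v|}\succeq1 .$$

With $z_m=\ell\log a_m$, it follows that

$$\sum_m\pi_me^{i\omega z_m}=\sum_{j=0}^k\mu_je^{i\omega j}+O_*(\zeta^{10}),\qquad0\le\omega\le2\pi. \tag{16}$$

Let $j_m$ be an integer nearest to $z_m$. At $\omega=2\pi$, (16) gives $\sum_m\pi_m(1-\cos2\pi z_m)\preceq\zeta^{10}$. Since $1-\cos2\pi z_m\ge8(z_m-j_m)^2$, the Cauchy–Schwarz inequality yields

$$\sum_m\pi_m|z_m-j_m|\preceq\zeta^5. \tag{17}$$

We may therefore replace $z_m$ by $j_m$ in (16), with error $O_*(\zeta^5)$. Taking Fourier coefficients gives $\sum_{j_m=j}\pi_m=\mu_j+O_*(\zeta^5)$.

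Fix $j\in\{1,\dots,k\}$. If $j_m=j$, then $a_m=\alpha_j(1+O(|z_m-j|))$. By (17),

$$\sum_{j_m=j}\pi_ma_m=B_j/\Omega+O_*(\zeta^5).$$

Together with (15), this gives $\sum_{j_m=j}c_m=B_j+O_*(\zeta^2)$. The sum and $B_j$ are integers, so they are equal.

By Lemma 2, each set $\{m:j_m=j\}$ is a bundle of group $j$. These sets are pairwise disjoint, so the formula is satisfiable. ■

### C. Proof of Theorem 1

If the formula is unsatisfiable, Lemma 4 and Pinsker's inequality give

$$D^*_{KS}(M)\ge\zeta^{28},\qquad D^*_{ML}(M)\ge2N(\zeta^{28}-\beta)^2\ge\zeta^{-3}.$$

Compare these bounds with Lemma 3. Since $1/L=\zeta^{29}$ and $N^{1/30}\le\zeta^{-2}$, each of tasks 1) and 2) decides satisfiability.

For task 3), a satisfiable formula gives $\mathcal C(M)\le\lambda M+1/4$, whereas every order above $M$ costs at least $\lambda M+1$. The returned order is then at most $M$. For an unsatisfiable formula, every order up to $M$ costs at least $\zeta^{-3}$, whereas $\mathcal C(2M)\preceq\zeta^{-2}$. The returned order then exceeds $M$.

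Finally, $N\le L^3$ and $\log^3L=O(n)$, and the reduction takes time $e^{O(n^{1/3})}$. An algorithm as in the theorem, with $c$ sufficiently small, would contradict ETH. ■

## V. A MATCHING ALGORITHM

### A. Discretization of the Components

**Lemma 5:** For $0<\delta\le1/2$, one can list in time $(L/\delta)^{O(1)}$ a dictionary of GΓDs, with $\kappa\in[\delta^2,\delta^{-4}]$, that has the following property. The CDF of every GΓD is within $O(\delta)$ of some listed CDF at all of $x=1,\dots,L-1$.

*Proof:* By (2), $\log X$ ranges over the nonconstant affine images of

$$V_\kappa=\frac{\kappa}{\kappa+1}Y_{\kappa+1}-\frac{\xi}{\sqrt{\kappa+1}}.$$

These variables have uniformly exponential tails. Their densities are uniformly bounded, by the second summand when $\kappa\le1$ and by the first when $\kappa\ge1$.

For small $\kappa$, $\mathbb E|V_\kappa+\xi|=O(\kappa)$, so the KS distance from $V_\kappa$ to $-\xi$ is $O(\kappa^{1/2})$. For large $\kappa$, $\mathbb E|V_\kappa-Y_{\kappa+1}|=O(\kappa^{-1/2})$. Expanding $\Lambda$ in Lemma 1 shows that $Y_{\kappa+1}$ is within $O(\kappa^{-1/2})$ of the standard normal law in KS distance. Hence $V_\kappa$ is within $O(\kappa^{-1/4})$ of that law. Clipping $\kappa$ to $[\delta^2,\delta^{-4}]$, with the affine map fixed, therefore costs $O(\delta)$.

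Let $H_\kappa$ be the CDF of $V_\kappa$. The required values are $H_\kappa(a+b\log r)$ if $b>0$, and their complements if $b<0$. Outside $(-1/\delta,1/\delta)$, $H_\kappa$ is within $O(\delta)$ of zero or one.

The points $\log r$ are at least $1/L$ apart. If $|b|>2L/\delta$, at most one argument $a+b\log r$ lies in that interval. We can then reduce $|b|$ to $2L/\delta$ and adjust $a$ so that this argument, if present, is unchanged, and all the others stay on their respective sides of the interval. Next, clip $a$ to $|a|\le(1+2L\log L)/\delta$. Each operation costs $O(\delta)$.

On the remaining range, $H_\kappa(a+b\log r)$ has derivatives in $(\kappa,a,b)$ bounded by $(L/\delta)^{O(1)}$, as differentiation of the Gamma density shows. A grid of polynomial size for each sign of $b$ completes the proof. ■

### B. Low-Dimensional Interaction Across a Cut

We attach to each component an *anchor* at the far end of its rapidly decaying side. This choice keeps the degree below at $O(\log(1/\delta))$, despite the doubly exponential decay.

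**Lemma 6:** Let $\delta\le1/2$ and $\delta\le\kappa\le1/\delta$. Let $z_-<0<z_+$ solve $\kappa\Lambda(z)=\log(1/\delta)$, and define the anchor $x_*=\sigma(\kappa e^{z_+})^{1/\nu}$. On any interval $I$ of the $\log x$ axis with $|I|\le\frac12\operatorname{dist}(I,\log x_*)$, the CDF of the GΓD is within $\delta$ of a polynomial in $\log x$ of degree $O(\log(1/\delta))$.

*Proof:* By an affine change of variable, and complementation if $\nu<0$, it suffices to treat the CDF $H$ of $\log(Z_\kappa/\kappa)$, with anchor $z_+$. The Chernoff bound gives $H(z_-)\le\delta$ and $1-H(z_+)\le\delta$. A constant thus suffices unless $I$ contains a point $z_0\in[z_-,z_+]$.

Put $t=|z_-|\ge z_+$, and consider the convex region

$$\mathcal R=\{z\in\mathbb C:\ \operatorname{Re}z\le z_+,\ |z|\le3t\}.$$

If $t\le1$, then $|\Lambda(z)|\le Ct^2\le C\Lambda(z_-)$ on $\mathcal R$. If $t>1$, then

$$|\Lambda(z)|\le e^{z_+}+1+3t\le\Lambda(z_+)+6t\le C\Lambda(z_-).$$

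By Lemma 1, $H$ extends to an entire function with $|H'|\le\sqrt\kappa\,\delta^{-C}$ on $\mathcal R$. Since $t\le1+e\log(1/\delta)/\kappa$, we also have $|H|\le\delta^{-C}$ there.

The disc with center $z_0$ and radius $z_+-z_0\ge2|I|$ lies in $\mathcal R$. By Cauchy's estimates, the Taylor polynomial of degree $d$ at $z_0$ has error at most $2^{-d}\delta^{-C}$ on $I$. ■

Represent a dictionary element by a vector $g\in[0,1]^L$. Its coordinates are the cumulative cell probabilities for (3), and the cell probabilities for (4). List the gray levels in increasing order, and insert each dictionary element immediately before the level whose cell contains its anchor. Let $T$ be the length of the merged list.

**Lemma 7:** Suppose Lemma 6 applies to every dictionary element, and cut the list anywhere. The vectors before the cut, restricted to the levels after it, lie within $2\delta$ in maximum norm of one subspace of dimension $d=O(\log L\cdot\log(1/\delta))$. The same holds with the two sides interchanged.

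*Proof:* Let $r$ be the first level after the cut. Unless at most one level remains, the earlier anchors are at most $r+1$. For integers $r+2\le x\le L-1$, the distance $\log x-\log(r+1)$ lies in $[1/L,\log L]$. Cover this range by $O(\log L)$ intervals of the form $[y,3y/2]$.

Lemma 6 applies on each corresponding interval to every earlier element. Their CDF values are therefore within $\delta$ of one space of piecewise polynomials of the stated dimension. The omitted boundary values add $O(1)$ dimensions, and taking consecutive differences at most doubles the error.

The later anchors are at least $r$, so the same argument applies to them at the integers $1\le x\le r-1$. ■

### C. Proof of Theorem 2

Both criteria have the form $\max_r\Phi_r(y_r)$ or $\sum_r\Phi_r(y_r)$, where $y=\sum_m\pi_mg_m$. Each $\Phi_r$ is Lipschitz on $[0,\infty)$ with constant at most $LN^3$. This is where the floor is used.

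We may assume $M\le L$. Take $\delta_0=(LN)^{-C}$ with $C$ a large integer. Restricting the components to the dictionary of Lemma 5 for $\delta_0$, and the weights to multiples of $\delta_0$, raises the optimum by at most $1/(4LN)$. We have $T=(LN)^{O(1)}$. Define the anchors using $\delta=(\delta_0/T)^4$, so that Lemma 7 applies.

*Nets.* At cut $t$, consider all sums of the earlier elements, with grid weights in $[0,1]$, restricted to the later levels. We build a net $\mathcal U_t$ of these sums from left to right, starting with $\{0\}$. At a dictionary element, add every grid multiple of it to every current vector. At a gray level, delete that coordinate. After each step, keep a maximal $4T\delta$-separated subset.

By induction, every such sum is within $\gamma=4T^2\delta$ of $\mathcal U_t$. Each retained vector is itself such a sum. It thus has norm at most $T$ and lies within $2T\delta$ of the subspace of Lemma 7.

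To count the retained vectors, apply Lemma 6 with its Taylor degree increased by a constant factor, and define the anchors with $\delta/2$ in place of $\delta$. This halves the error in Lemma 7 without changing the order of $d$, and we adopt these anchors from now on. The nearest points in the subspace are then $2T\delta$-separated and have norm at most $2T$. A volume comparison gives

$$|\mathcal U_t|\le(3/\delta)^d. \tag{18}$$

Working from right to left gives nets $\mathcal V_t$, with the same bounds, for sums of later elements restricted to earlier levels.

*Layered graph.* A vertex in layer $t$ consists of $u\in\mathcal U_t$, $v\in\mathcal V_t$, the number of components used so far, and their total weight. Edges from $(u,v)$ to $(u',v')$ in the next layer are as follows.

- At a dictionary element $g$, choose a grid weight $\pi$ and require $\|u'-u-\pi g\|_\infty\le2\gamma$ and $\|v-v'-\pi g\|_\infty\le2\gamma$ on the respective coordinates. Update the total weight, and increase the count if $\pi>0$. The cost is zero.
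- At a gray level $r$, require $u,u'$ to agree within $2\gamma$ on their common coordinates, and likewise $v,v'$. The counters are unchanged, and the cost is $\Phi_r(u_r+v'_r)$.

A path is admissible if it starts with both counters at zero and ends with total weight one and at most $M$ components. Its cost is the maximum of its edge costs for (3), and their sum for (4).

---

**Algorithm 1** Global histogram fitting

1. Build the dictionary, compute its anchors, and merge it with the gray levels.
2. Build the nets $\mathcal U_t$ and $\mathcal V_t$ for $0\le t\le T$.
3. Find a cheapest admissible path by dynamic programming.
4. Return its cost and the mixture given by its weights.

---

*Correctness.* Every discretized mixture yields an admissible path, by rounding its true partial sums to the nets. Conversely, along any admissible path, the vectors $u$ and $v$ are within $2T\gamma$ of the true partial sums for the weights on that path. This follows by forward induction for $u$ and backward induction for $v$.

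The cost of a path therefore differs from the criterion of its mixture by at most $4T\gamma L^2N^3\le1/(4LN)$. The returned mixture and value are thus optimal within $3/(4LN)$.

*Running time.* By (18), the graph has size $\exp(O(d\log(1/\delta)))$, which is $\exp(O(\log L\cdot\log^2(LN)))$. All steps take time polynomial in this bound. The vectors, anchors and costs are needed only to inverse-polynomial accuracy, which quadrature and bisection provide. These roundings affect only the constants, and an anchor placed in a neighboring cell adds $O(1)$ dimensions in Lemma 7. ■

## VI. CONCLUSION

Under ETH, globally optimal fitting of a GΓMM to a histogram with $L$ levels and at most $L^3$ pixels has worst-case complexity $\exp(\Theta(\log^3L))$. This holds for the KS distance at accuracy $1/L$, for the binned likelihood with a floor, and for the associated AIC and BIC orders. Under the same hypothesis, no change of initialization, update rule or pruning can give a deterministic histogram-based estimator both polynomial running time and one of these global guarantees.

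The hard histograms have many components with sharp edges, so the result does not conflict with the good performance reported in [1] on images that need only a few components. We have not proved the upper bound for the likelihood without a floor, or the order-selection lower bound for the weight-dependent message-length penalty used in [1].
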